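# A TWO-SIDED RATE-DISTORTION THEOREM FOR SUPERVISED LEARNING IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nokleby, Beirami and Calderbank proposed a mutual information condition that is necessary for learning a posterior classifier in total variation. We correct and strengthen this condition and prove converses, without regularity assumptions on the likelihood. The strengthened condition is sufficient as well as necessary: in any model of bounded rate-distortion dimension, it guarantees the tolerance in probability, up to a factor proportional to that dimension. The original condition can miss the exponent of the learning curve already in dimension two. We determine the order of its worst-case loss in sample size. We also bound the sample complexity of every prior using the slope of its rate-distortion function at a single point. Binary examples show that these sample-size bounds are optimal up to constants.

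*Index Terms*—Supervised Learning; Rate-Distortion Theory; Total Variation; Bayes Risk.

## 1. INTRODUCTION

A Bayesian learning machine sees labeled samples from a distribution drawn from a known prior, and it must estimate the conditional law of the label. Total variation is a natural loss for this task because it bounds the excess classification error. We ask how many samples are needed to reach a given tolerance.

Nokleby, Beirami and Calderbank [1] approached the question by treating the training set as a lossy code for the classifier. Their bound involves an interpolation dimension, offered as a counterpart of the VC dimension. In its later form [2–4], the bound says that the information in the samples must be at least the rate-distortion function. Refinements condition on side information or partition the parameter space [5,6].

Less is known about sufficiency in total variation. The upper bounds of [7,8] rest on logarithmic loss and reach total variation through Pinsker's inequality. The comparison with the rate-distortion function in [3] contains a conditional mutual information that is hard to evaluate. Bounds based on local entropy or prior mass [9–11] use other complexity measures. For example, the total variation bound of [11] requires control of prior mass ratios at all radii above the target.

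This paper makes two contributions. Theorem 1 strengthens the necessary condition by subtracting the information that the samples spend on unneeded detail, and it proves a converse at the same sample size. Theorem 2 replaces the interpolation dimension by the logarithmic slope $f(\epsilon)$ of the rate-distortion function. For binary labels, and up to constant factors in the tolerance, it places the sample complexity between the orders

$$
\frac{f(\epsilon)}{\epsilon\log(1/\epsilon)}\qquad\text{and}\qquad \frac{f(\epsilon)(L^*+\epsilon)}{\epsilon^2},
$$

where $L^*$ is the average error of the MAP classifier. It also gives a converse to the original condition. The upper bound holds for every family and prior. Some of the other statements require that the law of the inputs not depend on the parameter.

## 2. PRELIMINARIES

### 2.1. Background Review

All spaces are standard Borel, and logarithms are natural. A parameter $\theta$ is drawn from a known prior. Given $\theta$, the samples $Z_i=(X_i,Y_i)$ are i.i.d. with law $P_\theta$, and the labels take $M\ge2$ values. Let $W_\theta(x)$ be the probability vector of $Y$ given $X=x$. When $M=2$, write $w_\theta(x)=P_\theta(Y=1\mid X=x)$.

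A soft classifier $t$ maps inputs to probability vectors. Its loss is

$$
d(\theta,t)=E_{X\sim P_\theta}\|W_\theta(X)-t(X)\|,
$$

where $\|\cdot\|$ is the $\ell_1$ norm. A learning rule maps $Z^n$ to a soft classifier $\hat W$, and its risk is $E\,d(\theta,\hat W)$. For $M=2$ this is the total variation of [1].

Theorem 2 of [1] asserts that risk at most $\epsilon$ requires

$$
I(Z^n;\theta)\ge h(w_\theta(S))+|S|\log(1/\epsilon), \tag{1}
$$

where $S$ is a smallest set of inputs on which $w_\theta$ determines the whole function.

As printed, (1) is false, because average error does not control the error on a fixed set. Let $w_\theta(x_0)=\theta$ be uniform on $[0,1]$ at an input of probability $q<1$, and let $w_\theta=1/2$ elsewhere. The constant rule has risk $q/2$. For $n=1$, the left side of (1) is at most $q\log2$, while the right side is $\log(2/q)$. The longer paper [2] instead uses a worst-case risk or averages over interpolation sets. We will draw $S$ at random.

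**Definition 1 (description).** A description is a random variable $U$ generated from $\theta$, conditionally independently of all samples, together with a jointly measurable family of soft classifiers $t_u$. Its distortion is $E\,d(\theta,t_U)$. The rate-distortion function $R(\epsilon)$ is the infimum of $I(\theta;U)$ over descriptions of distortion at most $\epsilon$.

The function $R$ is nonincreasing, and it is convex by time sharing. A learning rule applied to an independent training set is a description. Hence risk at most $\epsilon$ requires

$$
I(Z^n;\theta)\ge R(\epsilon). \tag{2}
$$

This is the form of the bound in [2–4], and it is our benchmark.

### 2.2. Problem Setup

Let $N(\epsilon)$ be the least $n$ for which some rule has risk at most $\epsilon$. We say that the family has a *fixed marginal* if the law of $X$ does not depend on $\theta$. In that case $I(Z^n;\theta)\le n\log M$.

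We measure label noise by

$$
\sigma^2=E\big[1-\|W_\theta(X)\|_2^2\big],
$$

which lies between $L^*$ and $2L^*$. Writing $\mathbf 1_y$ for the $y$th unit vector, we have

$$
E\|\mathbf 1_Y-W_\theta(X)\|=2\sigma^2. \tag{3}
$$

For every description, the chain rule gives

$$
I(Z^n;\theta)=I(Z^n;U)+I(Z^n;\theta\mid U),\qquad
I(\theta;U)=I(Z^n;U)+I(\theta;U\mid Z^n). \tag{4}
$$

We use two further standard facts. A real random variable with mean absolute value at most $a$ has differential entropy at most $\log(2ea)$. For bounded $G$, the Donsker–Varadhan inequality states that

$$
D(P\|Q)\ge E_PG-\log E_Qe^G. \tag{5}
$$

## 3. TWO-SIDED AVERAGE-CASE PERFORMANCE BOUNDS

We begin with the quantity that replaces the interpolation dimension. It is a finite-scale version of the rate-distortion dimension of [12].

**Definition 2 (local dimension).** For $\epsilon>0$, let $f(\epsilon)=-\epsilon R'_+(\epsilon)$, where $R'_+$ is the right derivative. Set $f(\epsilon)=\infty$ if $R(\epsilon)=\infty$.

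When $f(\epsilon)$ is finite, convexity gives

$$
R(a)\ge R(\epsilon)-\frac{f(\epsilon)}{\epsilon}(a-\epsilon)\qquad\text{for all }a\ge0. \tag{6}
$$

In particular, $f(\epsilon)\le2[R(\epsilon/2)-R(\epsilon)]$. Thus the local dimension is bounded whenever $R(\epsilon)=f_0\log(1/\epsilon)+O(1)$ as $\epsilon\to0$, which is the behavior anticipated by (1).

**Theorem 1.** *For $\epsilon>0$ and $\delta\ge0$, write $\rho=\epsilon+\delta+\min(\epsilon,\delta)$.*

*(a) Let $M=2$, and let $S$ consist of any number $m\ge1$ of fresh inputs drawn from $P_\theta$. If a rule using $n$ samples has risk at most $\epsilon$, then every description $U$ of distortion at most $\delta$ satisfies*

$$
I(Z^n;\theta)\ge I(Z^n;U\mid S)\ge h(w_\theta(S)\mid S)+m\log\frac1{e\rho}. \tag{7}
$$

*(b) For any $M$ and a fixed marginal, the same hypotheses on the rule and on $U$ give*

$$
I(Z^n;\theta)-I(Z^n;\theta\mid U)=I(Z^n;U)\ge R(\rho). \tag{8}
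$$

*(c) Conversely, suppose that $I(Z^n;U)\ge R(\rho)$ for every $\delta$ and every description of distortion at most $\delta$. Suppose also that $f(\cdot)\le\bar f$, where $0<\bar f<\infty$. Then for each $\beta\in(0,1)$ there is a rule using the same $n$ samples such that*

$$
\Pr\big[d(\theta,\hat W)\ge25\bar f\epsilon/\beta^2\big]\le\beta. \tag{9}
$$

**Proof.** (a) The first inequality follows from the Markov chain $(U,S)\to\theta\to Z^n$.

For the second, regard $Z^n$ and $U$ as two encodings of $\theta$, with decoders $\hat W$ and $t_U$. Call them $V_1,V_2$, where $V_1$ has the smaller of the distortion bounds $\epsilon,\delta$, and call their decoders $t^1,t^2$. Given $(V_1,S)$, draw a conditionally independent copy $(\theta',V_2')$ of $(\theta,V_2)$. Data processing gives

$$
I(Z^n;U\mid S)=I(V_1;V_2'\mid S)\ge I(\theta;V_2'\mid S). \tag{10}
$$

At each point of $S$,

$$
\|W_\theta-t^2_{V_2'}\|\le\|W_\theta-t^1_{V_1}\|+\|t^1_{V_1}-W_{\theta'}\|+\|W_{\theta'}-t^2_{V_2'}\|.
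$$

The tuples $(\theta',V_1,V_2',S)$ and $(\theta,V_1,V_2,S)$ have the same law, so the right side has mean at most $\rho$. Each coordinate of $w_\theta(S)$ can therefore be predicted from $(V_2',S)$ with mean absolute error at most $\rho/2$. It follows that

$$
h(w_\theta(S)\mid V_2',S)\le m\log(e\rho).
$$

Together with (10), this proves (7). The claim is trivial if $h(w_\theta(S)\mid S)=-\infty$.

(b) Use the same construction. With a fixed marginal, $S$ is independent of all the other variables, so the conditioning in (10) can be removed. The channel from $\theta$ to $V_2'$ then defines a description of distortion at most $\rho$. Now (8) follows from the definition of $R$ and from (4).

(c) Put $r=25\bar f\epsilon/\beta^2$ and $\delta=\sqrt{2\bar f\epsilon r}$. For $\xi>0$, choose $U$ of distortion at most $\delta$ with $I(\theta;U)\le R(\delta)+\xi$. Since $\rho\le\delta+2\epsilon$, equations (4) and (6) give

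$$
\Delta:=I(\theta;U\mid Z^n)\le R(\delta)+\xi-R(\delta+2\epsilon)\le\frac{2\bar f\epsilon}{\delta}+\xi.
$$

Let the learner draw $U'$ from the conditional law of $U$ given $Z^n$ and output $t_{U'}$. The divergence between the laws of $(\theta,Z^n,U)$ and $(\theta,Z^n,U')$ is $\Delta$. Apply (5) to minus the indicator of $\{d(\theta,t_u)\ge r\}$, and use Markov's inequality for $d(\theta,t_U)$. This yields

$$
(1-e^{-1})\Pr[d(\theta,t_{U'})\ge r]\le\frac\delta r+\Delta\le\frac{2\sqrt2}{5}\beta+\xi.
$$

Since $2\sqrt2/5<1-e^{-1}$, we obtain (9) for small $\xi$. Fixing a suitable random seed makes the rule deterministic. ∎

Taking $U=\theta$ in (7) gives a corrected form of (1), and taking $U=\theta$ in (8) gives (2). A coarser description discards information that does not help reach the tolerance. By part (c), if (8) does not exclude risk $\epsilon$, then median error $100\bar f\epsilon$ is attainable. Section 4.1 shows that (2) has no such property.

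**Remark.** Posterior copies are used with rate-distortion functions in [3,13]. The last step of (c) is a multiplicative version of a change-of-measure bound in [3], which involves the same quantity $\Delta$. The new ingredient, here and in Lemma 2, is the control of $\Delta$ by the slope of $R$.

Next we bound the number of samples directly. Let $h_2$ be the binary entropy function, and put

$$
\varphi(\epsilon)=h_2(\epsilon/2)+(\epsilon/2)\log(M-1).
$$

**Theorem 2.** *Let $0<\epsilon\le1$ and $0<\kappa\le1$.*

*(a) For every family and every prior,*

$$
N((2+\kappa)\epsilon)\le1+109\,\frac{f(\epsilon)(\sigma^2+\epsilon)}{\kappa^2\epsilon^2}. \tag{11}
$$

*(b) For a fixed marginal,*

$$
N((1-\kappa)\epsilon)\ge\kappa f(\epsilon)/\varphi(\epsilon). \tag{12}
$$

*(c) For a fixed marginal, if $I(Z^n;\theta)\ge R(\epsilon)$, then*

$$
N((2+\kappa)\epsilon)\le n\left[1+24\,\frac{\varphi(\epsilon)(\sigma^2+\epsilon)}{\kappa^2\epsilon^2}\right]. \tag{13}
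$$

The proof uses two lemmas. The first converts missing information into additional samples. Its method comes from hypothesis selection, where the factor 2 was obtained in [14,15]. Kale, Shaeiri and Talwar [16] attain that factor with optimal sample size by multiplicative weights, and Zou [17] uses weighted medians for proper selection. We need a version for conditional distributions that depends on information and on noise.

**Lemma 1.** *If $U$ has distortion at most $\epsilon$ and $\Delta=I(\theta;U\mid Z^n)<\infty$, then*

$$
N((2+\kappa)\epsilon)\le n+24\Delta(\sigma^2+\epsilon)/(\kappa\epsilon)^2.
$$

**Proof.** Given a law $Q$ for $u$ and an input $x$, we first construct a probability vector $q$ and vectors $s_u\in[-1,1]^M$ such that

$$
\langle s_u,t_u(x)-q\rangle=\|t_u(x)-q\|,\qquad \int s_u\,Q(du)\ \text{ has equal coordinates}. \tag{14}
$$

For $\alpha\in[0,1]$, let $[l_y(\alpha),r_y(\alpha)]$ be the interval of $\alpha$-quantiles in $[0,1]$ of the coordinate $t_u(x)_y$ under $Q$. The function $l_y$ is nondecreasing and left-continuous. Moreover, $l_y(0)=0$, $r_y(1)=1$, and $r_y(\alpha)=l_y(\alpha+)$ for $\alpha<1$.

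Take the largest $\alpha$ with $\sum_yl_y(\alpha)\le1$. Then $\sum_yr_y(\alpha)\ge1$, so the segment from $l(\alpha)$ to $r(\alpha)$ contains a probability vector $q$. Let $s_{u,y}$ be the sign of $t_u(x)_y-q_y$ when this difference is nonzero. Since $q_y$ is an $\alpha$-quantile, a common value in $[-1,1]$ can be assigned on ties so that $\int s_{u,y}\,Q(du)=1-2\alpha$. This gives (14), and all the choices are measurable.

Now put

$$
A=2\sigma^2+(2+\kappa)\epsilon,\qquad \eta=\frac{\kappa\epsilon}{4A}\le\frac14,\qquad T=\left\lfloor\frac{8\Delta A}{(\kappa\epsilon)^2}\right\rfloor .
$$

Let $Q_0$ be the conditional law of $U$ given $Z^n$. For $i=0,\dots,T$, obtain $q_i(x)$ and $s_{i,u}(x)$ from $Q_i$ as above. With $(X,Y)=Z_{n+i+1}$, define

$$
g_i(u)=\langle s_{i,u}(X),\mathbf 1_Y-q_i(X)\rangle,\qquad Q_{i+1}(du)=(1+\eta g_i(u))\,Q_i(du).
$$

We have $|g_i|\le2$, and (14) gives $\int g_i\,dQ_i=0$. Thus every $Q_i$ is a probability measure. The learner outputs the average of $q_0,\dots,q_T$. This uses $n+T$ samples, since the final update is needed only in the analysis.

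Given $\theta$ and all samples, $U$ has law $P_{U\mid\theta}$. Therefore

$$
\sum_{i=0}^TE\log(1+\eta g_i(U))=E\,D(P_{U\mid\theta}\|Q_0)-E\,D(P_{U\mid\theta}\|Q_{T+1})\le\Delta. \tag{15}
$$

Let $a_i=E\,d(\theta,q_i)$. Given $(\theta,U,Z^{n+i})$, the next sample has law $P_\theta$. Hence (14), (3) and the triangle inequality give

$$
Eg_i(U)\ge E\|t_U(X)-q_i(X)\|-\epsilon\ge a_i-2\epsilon,
$$

$$
Eg_i(U)^2\le2E\|\mathbf 1_Y-q_i(X)\|\le4\sigma^2+2a_i.
$$

Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ in (15). The average $\bar a$ of the $a_i$ then satisfies

$$
(1-2\eta)\bar a\le2\epsilon+4\eta\sigma^2+\frac{\Delta}{\eta(T+1)}
\le2\epsilon+4\eta\sigma^2+\frac{\kappa\epsilon}2=(1-2\eta)(2+\kappa)\epsilon.
$$

By convexity, the output has risk at most $\bar a$. Finally, $A\le3(\sigma^2+\epsilon)$. ∎

The second lemma shows that the samples recover all but $3f(\epsilon)$ nats of an optimal description, however large its rate is.

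**Lemma 2.** *Suppose that $U$ has distortion at most $\epsilon$ and that $I(\theta;U)\le R(\epsilon)+\xi$. If $n\ge37f(\epsilon)(\sigma^2+\epsilon)/\epsilon^2$, then*

$$
I(\theta;U\mid Z^n)\le3f(\epsilon)+\xi.
$$

**Proof.** Given $Z^n$, draw $U'$ from the conditional law of $U$, independently of $(\theta,U)$. Write

$$
\lambda=f(\epsilon)/\epsilon,\quad b=E\,d(\theta,t_{U'}),\quad \Delta=I(\theta;U\mid Z^n),\quad J=I(U';Z^n\mid\theta).
$$

The Markov chain $\theta\to Z^n\to U'$ gives

$$
I(U;Z^n)=I(U';Z^n)=I(U';\theta)+J\ge R(b)+J.
$$

By (4) and (6),

$$
\Delta+J\le R(\epsilon)+\xi-R(b)\le\lambda(b-\epsilon)+\xi. \tag{16}
$$

To bound $J$ from below, we use a conditional form of the symmetrized Yatracos test [11,18]:

$$
\psi(x,y)=\big\langle\operatorname{sgn}(t_U(x)-t_{U'}(x)),\ 2\,\mathbf 1_y-t_U(x)-t_{U'}(x)\big\rangle .
$$

The sign is taken coordinatewise, with $\operatorname{sgn}0=0$. Exchanging $U$ and $U'$ negates $\psi$ and preserves the law of $(U,U',Z^n)$. Hence $E\psi(Z_i)=0$ for $i\le n$.

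For a fresh sample $Z=(X,Y)$ from $P_\theta$, on the other hand,

$$
E\psi(Z)\ge E\|t_U(X)-t_{U'}(X)\|-2\epsilon\ge b-3\epsilon.
$$

Also $|\psi(Z)|\le\|\mathbf 1_Y-t_U(X)\|+\|\mathbf 1_Y-t_{U'}(X)\|\le4$, so (3) gives

$$
E\psi(Z)^2\le4(4\sigma^2+\epsilon+b).
$$

Given $\theta$, the variable $U$ is independent of $(U',Z^n)$. Consequently $J=E\,D(P_{Z^n\mid\theta,U,U'}\|P_\theta^n)$. As in the generalization bounds of [19], apply (5) conditionally, with

$$
G=-\tau\sum_{i\le n}\psi(Z_i),\qquad \tau=\frac{\epsilon}{32(\sigma^2+\epsilon)}.
$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$
J\ge n\tau\big[b-3\epsilon-4\tau(4\sigma^2+\epsilon+b)\big]\ge\tfrac78n\tau(b-4\epsilon).
$$

The assumption on $n$ gives $\frac78n\tau\ge\lambda$. Together with $J\ge0$, this shows that $J\ge\lambda(b-4\epsilon)$ for either sign of $b-4\epsilon$. Substitution in (16) yields $\Delta\le3\lambda\epsilon+\xi$. ∎

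**Proof of Theorem 2.** In (a) we may assume that $f(\epsilon)<\infty$. In (b) we may assume that $n=N((1-\kappa)\epsilon)<\infty$. Then $R((1-\kappa)\epsilon)\le n\log M$, so $R(\epsilon)$ and $f(\epsilon)$ are finite. In (c), $R(\epsilon)\le n\log M$. In each case choose $U$ of distortion at most $\epsilon$ with $I(\theta;U)\le R(\epsilon)+\xi$, and let $\xi\to0$ at the end.

For (a), apply Lemma 2 with $n=\lceil37f(\epsilon)(\sigma^2+\epsilon)/\epsilon^2\rceil$, and then apply Lemma 1. The constant is $37+3\cdot24=109$.

For (b) and (c), we first bound the information in the samples given $U$. Given $(\theta,U,X)$, couple $Y$ maximally with a label $\tilde Y\sim t_U(X)$. Then $\Pr[Y\ne\tilde Y]\le\epsilon/2$, and $\tilde Y$ is independent of $\theta$ given $(X,U)$. Conditional independence of the samples, the fixed marginal and Fano's inequality give

$$
I(Z^n;\theta\mid U)\le nI(Y;\theta\mid X,U)\le nH(Y\mid\tilde Y)\le n\varphi(\epsilon).
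$$

By (4),

$$
I(\theta;U\mid Z^n)\le R(\epsilon)+\xi-I(Z^n;\theta)+n\varphi(\epsilon). \tag{17}
$$

A decomposition of this kind is used for logarithmic loss in [8].

In (b), equations (2) and (6) give $I(Z^n;\theta)\ge R(\epsilon)+\kappa f(\epsilon)$. The left side of (17) is nonnegative, so (12) follows. In (c), the right side of (17) is at most $\xi+n\varphi(\epsilon)$, and Lemma 1 gives (13). ∎

When $f(\cdot)\le\bar f$, part (a) gives risk

$$
O\big(\sqrt{\bar fL^*/n}+\bar f/n\big)
$$

for $n\ge2$, with a universal constant and no logarithmic factor. The local dimension thus yields the VC-type guarantee suggested by the analogy in [1].

## 4. APPLICATION: FOUR BINARY CLASSIFIERS

We now compare the bounds on families with $M=2$ and a fixed marginal.

### 4.1. A Two-Parameter Model

Let $\theta$ be uniform on $[0,1]^2$ and $X$ uniform on $[0,2]$. Set $w_\theta(x)=\theta_1$ for $x\le1$. For $x>1$, let $w_\theta(x)$ be the indicator of $x-1\le\theta_2$.

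Integrating a classifier $t$ over the two halves gives an estimate of $\theta$ with $\ell_1$ error at most $d(\theta,t)$. The entropy bound of Section 2.2 therefore gives $R(a)\ge2\log(1/(ea))$. A grid quantizer matches this up to an additive constant, so the local dimension is bounded.

The independent coordinates $\theta_1,\theta_2$ can be estimated with mean errors $O(n^{-1/2})$ and $O(n^{-1})$. Hence $I(Z^n;\theta)\ge\frac32\log n-O(1)$. Even if evaluated exactly, (2) cannot exclude risk of order $n^{-3/4}$.

Now let $U$ be the cell containing $\theta$ in a $k\times k$ grid, decoded by its center. Its distortion is $1/(2k)$. The redundancy bound for a Bernoulli source [20] gives

$$
I(Z^n;U)\le I(Z^n;\theta_1)+\log k\le\tfrac12\log n+\log k+O(1).
$$

By (8), every attainable risk $\epsilon$ satisfies $(\epsilon+1/k)^2\ge c/(k\sqrt n)$ for an absolute constant $c>0$. Taking $k=\lceil4\sqrt n/c\rceil$ gives $\epsilon\ge1/k$. Theorem 1 thus yields the order $n^{-1/2}$, which (11) attains.

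### 4.2. Tightness of the Upper Bounds

Fix $K\ge3$, $0<v\le1/4$, $0<\epsilon\le v/(8K)$ and an integer $k\ge1$. Put $\gamma=4K\epsilon$ and $p=\epsilon/2$. The input falls in one of two regions with equal probability.

* In the first region, $X$ is uniform on $k$ cells. On cell $j$ we set $w_\theta=v+\gamma B_j$, where the $B_j$ are independent uniform signs.
* In the second region, $X$ is a vector of $L$ independent Bernoulli($p$) bits. The label is the bit with index $J$, where $J$ is uniform and independent of $B$.

The parameter is $\theta=(B,J)$, and $v/2\le\sigma^2\le v$.

Consider the description $U=B$ that predicts zero in the second region. It has distortion $\epsilon/2$, so $R(\epsilon/2)\le k\log2$. Conversely, rounding any description of distortion $a$ recovers the signs with average error probability at most $a/\gamma$. Fano's inequality gives

$$
R((K+1)\epsilon)\ge k[\log2-h_2(1/3)]\ge k/20.
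$$

Since also $R(\gamma+\epsilon/2)=0$, inequality (6) shows that $k/(80K)\le f(\epsilon)\le2k\log2$.

Bounding the divergence from Bernoulli($v$) by the $\chi^2$ divergence gives $I(Z^n;B)\le I(Z^n;B\mid J)\le n\gamma^2/v$. Apply (8) with $U=B$ and tolerance $K\epsilon$ to obtain

$$
N(K\epsilon)\ge\frac{kv}{320K^2\epsilon^2}. \tag{18}
$$

This matches (11) up to a constant when $K$ and $\kappa$ are fixed.

Given the inputs, the labels in the second region form a uniformly chosen column of an array with $L$ i.i.d. columns. As $L\to\infty$ with $n$ fixed, the empirical law of the columns converges to their common law. Hence $I(Z^n;J)\to nh_2(p)/2=n\varphi(\epsilon)/2$. For large $L$, condition (2) therefore holds already at $n_0=\lceil2k/\varphi(\epsilon)\rceil$, whereas (18) gives

$$
\frac{N(K\epsilon)}{n_0}\ge\frac{\sigma^2\varphi(\epsilon)}{1280K^2\epsilon^2}.
$$

For a noiseless variant, let the $k$ cells occupy a fraction $2\gamma$ of the first region. Give cell $j$ the label $(1+B_j)/2$, and give the rest of that region the label zero. The estimates of $R$ are unchanged, and $I(Z^n;B)\le n\gamma$. Thus (18) holds with $\gamma$ in place of $v$.

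Together with (13), these examples show that the worst-case factor by which (2) underestimates the sample size has order

$$
(1+\sigma^2/\epsilon)\log(1/\epsilon).
$$

In both examples, the strengthened condition (8) recovers this entire factor.

### 4.3. Tightness of the Lower Bound

Take the first model of Section 4.2 with $\gamma=0$, any $v\in[0,1/2]$, and $p=4\epsilon\le1/2$. Then $R(4\epsilon)=0$, and distinct classifiers are at distance at least $4\epsilon$. A description of distortion $\epsilon$ therefore identifies $J$ with probability at least $1/2$. By Fano's inequality and (6),

$$
f(\epsilon)\ge R(\epsilon)/3\ge\tfrac16\log L-\tfrac13\log2.
$$

Let $n=\lceil8\log L/(p\log(1/p))\rceil$. Except with probability $e^{-np/16}$, the second region supplies at least $np/4$ positive labels. In that event, each wrong index agrees with them with probability at most $p^{np/4}\le L^{-2}$. Choosing any consistent index thus has risk tending to zero as $L\to\infty$.

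For large $L$ we conclude that $N(\epsilon/2)=O(f(\epsilon)/\varphi(\epsilon))$, which matches (12). The gap between (11) and (12) therefore cannot be closed using only $f(\epsilon)$, $\sigma^2$ and $\epsilon$.

### 4.4. Necessity of the Factor Two

The last example follows the idea of the birthday-type lower bound in [21]. Let $X$ be uniform on $k$ cells. Fix $0<q\le1/4$, and put $\gamma=q/(2(1-q))$. On cell $j$, set $w_\theta=\frac12+B\zeta_j$. Here $B$ is a uniform sign, and independently each $\zeta_j$ equals $-1/2$ with probability $q$ and $\gamma$ otherwise. Note that $E\zeta_j=0$.

The description $B$, decoded as $\frac12+B\gamma$, has distortion $2\gamma$. For $\epsilon=2\gamma(1+q)$ and every $k$, we therefore have $R(\epsilon)\le\log2$ and, by (6), $f(\epsilon)\le(1+q)q^{-1}\log2$.

Fix $n$ and let $k\to\infty$. With probability tending to one, the training and test inputs occupy distinct cells. The training labels are then fair coins independent of $w_\theta(X)$, whose law is symmetric about $1/2$. The optimal risk has lower limit at least

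$$
2E|\zeta_1|=2\epsilon\,\frac{1-q}{1+q}.
$$

Each label has entropy at most $(1-q)\log2$ given $\theta$ and its input. Hence (2) holds at $n=\lceil2/q\rceil$ for all large $k$. Since $q$ can be arbitrarily small, neither (11) nor (13) holds with a constant below 2 in place of $2+\kappa$, even with larger constants on the right.
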